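# Prescribed-Time Regulation of Systems with Coefficients in an Unknown Compact Convex Semialgebraic Set: An Exact Test and a Universal Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time regulation with bounded input is characterized for multi-input systems whose exactly measured state obeys $\dot x=Ax+Bu+w$. The coefficients $(A,B,w)$ may depend on time, state, input, and unmeasured bounded-input-bounded-state appended dynamics. They range over a compact convex semialgebraic set $\mathcal M$ that is symmetric in $w$. No triangular structure is assumed. Regulation of the whole class is possible if and only if a Kalman-type subspace recursion fills the state space and $w$ can be cancelled by uniformly bounded inputs. Necessity holds even for deterministic causal controllers that know $\mathcal M$ and observe the coefficients. Sufficiency is attained by one controller that knows only the dimensions and the terminal time. Its worst-case terminal input amplitude is the smallest possible. For one input, the test shows that strict-feedback form is necessary in this class.

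## I. Introduction

The prescribed-time objective asks for convergence of the state to zero at a time $T$ chosen by the designer, from every initial condition. It was attained for normal-form systems by state scaling [1] and for strict-feedback-like systems by time scaling and dynamic high gain [2]. Krishnamurthy and Khorrami [3] added an unknown input gain, a non-vanishing disturbance of unknown size, and unmeasured appended dynamics. They closed by asking about cascade, non-triangular, and feedforward systems and about unknown signs of the input gain.

Related work is mainly of two kinds (see also the survey [4]):

- *Designs for a given structure.* These cover strict-feedback systems with time-varying parameters [5] or unknown control directions [6], systems of known relative degree [7], and switched systems with measured mode under homogeneity conditions [8].
- *Limitations of the feedback laws.* These concern noise sensitivity [9] and the necessary growth of the gains [10].

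Neither kind determines which uncertainty structures permit prescribed-time regulation, or how much of the structure a controller must know. We answer both questions for systems

$$\dot x=f(z,x,u,t),\qquad \dot z=q(z,x,u,t), \tag{1}$$

$$f(z,x,u,t)\in\{Ax+Bu+w:(A,B,w)\in\mathcal M\}. \tag{2}$$

Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is the input, and $z$ is the unmeasured state of bounded-input-bounded-state (BIBS) appended dynamics. The set $\mathcal M$ is compact, convex, semialgebraic, and symmetric in $w$. Define

$$V_0=\{0\},\qquad V_k=\bigcap_{(A,B,w)\in\mathcal M}\big(AV_{k-1}+\operatorname{im}B\big), \tag{3}$$

$$d^*=\sup_{(A,B,w)\in\mathcal M}\ \inf\{|u|:Bu=w\}\in[0,\infty]. \tag{4}$$

Theorem 1 shows that this class can be regulated in prescribed time with bounded input **if and only if $V_n=\mathbb R^n$ and $d^*<\infty$**. If the test fails, no deterministic causal controller succeeds for any $T$, even with knowledge of $\mathcal M$ and of the past and present coefficients. If it holds, a controller depending only on $(n,m,T)$ succeeds. This controller attains $\limsup_{t\to T}|u(t)|\le d^*$, and no informed controller can guarantee less.

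For $m=1$, the test holds exactly when all members of $\mathcal M$ are in strict-feedback form in a common basis, with matched disturbance (Corollary 1). Thus, within (2), the question in [3] about non-triangular systems has a negative answer for one input. With several inputs, feedforward terms can be admissible. If a suitable chain of subspaces is known, the coefficient bounds may also grow in an unknown way with an output (Theorem 2).

The closest result we know is that of Picchiotti, Alves Lima, and Girard [11]. They characterize fixed-time stabilizability of known *discrete-time* switched linear systems by a subspace recursion. In continuous time, structural results are available for quadratic stabilizability [12], for controllability of particular uncertain classes [13], and for open-loop controllability of time-varying patterns [14]. Subspaces common to a family of systems go back to [15]. Blanchini [16] showed that measuring the parameters does not help in the asymptotic stabilization of convex families. Mårtensson [17] gave universal asymptotic stabilizers for time-invariant linear plants. To our knowledge, neither the continuous-time test above nor its attainment without structural knowledge has appeared before.

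Section II states the assumptions, and Section III constructs the controller. Section IV contains the analysis and the main results. Examples and conclusions follow in Sections V and VI.

## II. Notations, Control Objective, and Assumptions

**Notations:**

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $\mathbb D$ is the closed unit ball of the appropriate dimension.
- For a compact convex set $Z$, $\sigma_Z(p)=\max_{\zeta\in Z}p^T\zeta$.
- An *$r$-net* of a set is a finite subset within distance $r$ of each of its points. For a ball or sphere of radius $R\ge r$ in dimension at most $n$, we use nets with at most $(3R/r)^n$ points.
- $P_k$ and $\hat P_k$ are the orthogonal projectors onto $V_k$ and onto its estimate $\hat V_k$.
- *Piecewise constant* signals have finitely many jumps on each compact subinterval of $[0,T)$. Bounds and upper limits of inputs ignore null sets.

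The control objective is that solutions exist on $[0,T)$, that $x(t)\to0$ as $t\to T$, and that $u$ and $z$ are bounded on $[0,T)$. The bounds may depend on the plant and the initial condition.

**Assumption A1** (*Uncertainty set*): $\mathcal M$ is nonempty, compact, and convex. If $(A,B,w)\in\mathcal M$, then $(A,B,-w)\in\mathcal M$.

**Assumption A2** (*Finite description*): $\mathcal M$ is semialgebraic, that is, a finite union of sets defined by finitely many polynomial equalities and inequalities.

**Assumption A3** (*Regularity and appended dynamics*): $f$ and $q$ are continuous in $(z,x,u)$, measurable in $t$, and bounded on bounded sets. If $x$ and $u$ are bounded on $[0,t_f)$ with $t_f\le T$, then so is $z$.

A *plant of class $\mathcal M$* is a system (1) satisfying (2) and A3, possibly without $z$. Positive statements below apply to all of its Carathéodory solutions. The class contains the linear plants

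$$\dot x=A(t)x+B(t)u+w(t),\qquad \theta=(A,B,w):[0,T)\to\mathcal M\ \text{measurable}. \tag{5}$$

The negative results use only (5). For given $T$ and $x(0)$, a *causal controller* is any map from signals $\theta$ to locally integrable inputs on $[0,T)$ such that signals agreeing on $[0,s)$ give inputs agreeing almost everywhere on $[0,s)$. Every deterministic feedback law with a well-defined closed loop on $[0,T)$ induces such a map.

Two classical results will be used.

- *Minimax theorem* [18]. If $X,Y$ are nonempty compact convex sets in Euclidean spaces and $F$ is affine in each argument, then $\min_X\max_YF=\max_Y\min_XF$.
- *Łojasiewicz inequality* [19, Cor. 2.6.7]. If $F,H$ are continuous semialgebraic functions on a compact semialgebraic set and $F=0$ implies $H=0$, then $|H|^N\le c|F|$ for some integer $N\ge1$ and some $c>0$.

**Remark 1:** Polytopes, boxes, and norm balls for the spectral or Frobenius norm satisfy A2. A nonlinear term with $|\phi|\le c\sum_{k\in I}|x_k|$ is represented by a box of coefficients. Since the controller is not given $\mathcal M$, the magnitudes, control directions, and interconnection pattern are all unknown. For a single pair $(A,B)$, the condition $V_n=\mathbb R^n$ is Kalman's rank condition. For a polytope, the intersection in (3) is over the whole polytope and not only its vertices. $\diamond$

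## III. Control Design

The idea is that the state can be displaced quickly in any direction of $V_k$. To do this, the controller first displaces it by an offset $a\in V_{k-1}$, lets it drift briefly with velocity close to $Aa+Bu+w$, and then removes the offset. Suitable offsets and inputs are found by trial. If all trials fail, their failure identifies a direction to be deleted from $\hat V_k$.

The nested displacements follow the high-gain viewpoint of Willems [20]. The trials combine Blackwell's approachability rule [21] with the elimination of failed candidates, as in switching adaptive control [22]. Temporal forcing of a design parameter, and the use of fast decay to offset growing gains, are taken from [2], [3]. All free choices below are made by fixed rules.

### A. Time Schedule and Scaling Parameters

Time is divided into *epochs*, epochs into *rounds*, and rounds into *attempts*. Epoch $\ell=1,2,\ldots$ uses

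$$T_\ell=(1-2^{-\ell})T,\qquad j=j_\ell=\lceil\log_2(\ell+1)\rceil,\qquad \mu_\ell=\frac{\min(1,T)}{100}\,4^{-\ell}. \tag{6}$$

Its rounds are numbered $i=0,1,\ldots,j^2$. At the start of round $i$, set

$$\hat d=i/j,\qquad \hat V_0=\{0\},\qquad \hat V_1=\cdots=\hat V_n=\mathbb R^n.$$

With $\kappa=(4n+1)j+6$ and the current value of $x$, also set

$$\epsilon_n=\frac{\mu_\ell}{\max(1,|x|)},\qquad R_k=\epsilon_k^{-\kappa},\qquad \epsilon_{k-1}=R_k^{-(4n+6)},\quad k=n,\ldots,1. \tag{7}$$

Thus $\epsilon_0=\epsilon_n^K$, where $K=((4n+6)\kappa)^n$.

An attempt fixes $\rho=\max(|x|,\epsilon_n^\ell)$ at its start and uses the scaled state $\eta=x/\rho$. It consists of the call $\mathrm{MOVE}_n(-\eta)$ defined below. The attempt is either *completed* or *abandoned* because of a *cut* or an *alarm*. When it ends, the first applicable rule is followed:

1. If $t\ge T_\ell$, the round and the epoch end.
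2. If there was an alarm, a cut at level $n$, or the round's $n^2$-th cut, the round ends. If it was round $j^2$, the epoch also ends.
3. Otherwise, a new attempt starts in the same round.

The next round or epoch starts without delay.

### B. Search Procedure

The procedure $\mathrm{SEARCH}(Z,\mathcal S,L,\delta)$ takes a nonempty compact convex set $Z\subset L\mathbb D\subset\mathbb R^n$, a nonempty finite set $\mathcal S$ of actions, and a tolerance $0<\delta\le L$. It picks a $\delta/(2L)$-net $\mathcal P$ of the unit sphere and has *length*

$$N=\big\lceil 4\,(\#\mathcal P)(\#\mathcal S)(L/\delta)^2\big\rceil. \tag{8}$$

Each step executes an action and produces an outcome $\xi\in\mathbb R^n$ and a verdict, *pass* or *fail*. After $i$ steps, let

$$s_i=\frac{\xi_1+\cdots+\xi_i}{N},$$

and let $\chi_i$ be $s_i$ minus its nearest point in $(i/N)Z$. For the next step, pick $p\in\mathcal P$ with

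$$\big|\chi_i-|\chi_i|p\big|\le\frac{\delta}{2L}|\chi_i|. \tag{9}$$

Execute an action that has not yet failed with this $p$ during this search. If there is none, the search stops and is *blocked at $p$*. It is *completed* after $N$ steps.

### C. Displacement Procedure

$\mathrm{MOVE}_0$ does nothing. For $k\ge1$, $\mathrm{MOVE}_k(v)$ is called with $v\in\hat V_k$ and $|v|\le1/\epsilon_k$. Whenever the level $k$ is fixed, we abbreviate $\epsilon=\epsilon_k$ and $R=R_k$.

The procedure runs $\mathrm{SEARCH}(\{v\},\mathcal S,2R,\epsilon/6)$, where $\mathcal S$ is a $1$-net of $\hat V_{k-1}\cap R\mathbb D$. Let $N$ be the length of this search. A step with direction $p$ and action $a$ executes, in order,

$$\mathrm{MOVE}_{k-1}(a),\qquad \mathrm{DRIFT},\qquad \mathrm{MOVE}_{k-1}(-a).$$

Its outcome is $N$ times the net change of $\eta$. The step passes if DRIFT is completed and fails if DRIFT is blocked.

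If the search of $\mathrm{MOVE}_k$ is itself blocked at $p$, a **cut at level $k$** occurs. The estimate $\hat V_k$ is replaced by $\hat V_k\cap p^\perp$, and the whole attempt is abandoned.

Here $\#\mathcal P\le(72R/\epsilon)^n\le R^{2n}$, $\#\mathcal S\le R^{2n}$, and $(12R/\epsilon)^2\le R^4$. Hence $4(12R/\epsilon)^2\le N\le R^{4n+5}$. Together with (6) and (7), this gives

$$j\epsilon\le\frac1{100},\qquad N\epsilon_{k-1}\le\frac1R\le\epsilon^2,\qquad \frac{2R}{N}\le\epsilon^2,\qquad 2R\le\frac1{\epsilon_{k-1}}. \tag{10}$$

In particular, $\pm a$ are admissible arguments for $\mathrm{MOVE}_{k-1}$.

### D. Design of Control Law $u$

Inputs are applied only within DRIFT. With $v,p,N$ taken from the calling step, put

$$Z=\{\zeta\in R\mathbb D:\ p^T\zeta\le p^Tv+\epsilon/12\},\qquad U=\hat d+\rho R,\qquad L'=U/\rho. \tag{11}$$

Note that $v\in Z$ and $L'\ge R$. DRIFT runs $\mathrm{SEARCH}(Z,\mathcal U,L',\epsilon^2)$, where $\mathcal U$ is a $\rho$-net of $U\mathbb D\subset\mathbb R^m$. Let $N'$ be its length.

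A step with direction $p'$ and action $u$ holds the input $u$ for time $\epsilon^4/(NN')$. Its outcome is $\xi=NN'\Delta\eta$, where $\Delta\eta$ is the change since the hold began. It passes if $p'^T\xi\le\sigma_Z(p')+\epsilon^2$ and fails otherwise. If $NN'|\Delta\eta|$ reaches $L'$ during the hold, an **alarm** occurs, and the attempt is abandoned at once.

The resulting controller is denoted by $\mathcal C(n,m,T)$.

## IV. Stability Analysis and Main Result

Lemmas 1 and 2 give bounds that hold for any plant satisfying A3. Lemmas 3–7 prove convergence for plants of class $\mathcal M$ under A1 and A2. Lemmas 8 and 9 prove necessity and use only A1.

**Lemma 1:** Suppose that every finished step of a search has $|\xi|\le L$, and every passed step has $p^T\xi\le\sigma_Z(p)+\delta$. Then $|\chi_i|\le6\delta$ after each finished step, and at most $N/4$ steps fail.

**Proof of Lemma 1:** Each pair of a direction and an action fails at most once. Hence there are at most $M=(\#\mathcal P)(\#\mathcal S)\le N/4$ failures.

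Let $\zeta\in Z$ maximize $p^T\zeta$. By convexity, $(i/N)Z+\zeta/N\subset((i+1)/N)Z$. Therefore

$$|\chi_{i+1}|^2\le|\chi_i|^2+\frac2N\chi_i^T(\xi_{i+1}-\zeta)+\frac{4L^2}{N^2}.$$

By (9), the inner product is at most $2\delta|\chi_i|$ at a passed step. It is at most $2L|\chi_i|$ at a failed step. Let $\bar\chi$ be the largest $|\chi_i|$. Summing from $\chi_0=0$ and using (8),

$$\bar\chi^2\le4\delta\bar\chi+\frac{4LM}{N}\bar\chi+\frac{4L^2}{N}\le5\delta\bar\chi+\delta^2.$$

Thus $\bar\chi\le6\delta$. $\diamond$

**Lemma 2:** Let $E_0=\{0\}$ and $E_k=E_{k-1}+(\hat V_{k-1}\cap R_k\mathbb D)$. A call $\mathrm{MOVE}_k(v)$ starting at $\eta_0$ has the following properties.

(a) It ends within time $\epsilon_k$, after finitely many holds. If completed, it ends with $|\eta-\eta_0-v|\le\epsilon_k$ and, for $k\ge1$, lasts at least $\epsilon_k^4/2$.

(b) Throughout the call, $\eta\in\eta_0+[0,1]v+E_k+2\epsilon_k\mathbb D$.

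(c) During the DRIFT of one of its own steps with action $a$, $\eta\in\eta_0+[0,1]v+a+2\epsilon_k\mathbb D$.

**Proof of Lemma 2:** During a hold, $u$ is constant and the alarm rule bounds $x$. By A3, the solution therefore extends to the end of the hold or to the alarm.

We use induction on $k$, the case $k=0$ being trivial. The search in DRIFT satisfies the hypotheses of Lemma 1 by construction. Within one hold, $N\eta$ changes by at most $L'/N'\le\epsilon^2$. Hence the displacement $\Delta$ of $\eta$ since the start of DRIFT always satisfies

$$N|\Delta|\le R+7\epsilon^2.$$

If DRIFT is completed, then at its end also

$$Np^T\Delta\le p^Tv+\epsilon/12+6\epsilon^2.$$

By induction and (10), the two inner moves of a finished step add at most $2N\epsilon_{k-1}\le2\epsilon^2$ in norm to its outcome. So $|\xi|\le2R$, and a passed step has

$$p^T\xi\le p^Tv+\epsilon/12+8\epsilon^2\le p^Tv+\epsilon/6.$$

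Lemma 1 now applies to the search of $\mathrm{MOVE}_k$. After $i$ steps it gives

$$|\eta-\eta_0-(i/N)v|\le\epsilon. \tag{12}$$

The duration is at most $\epsilon^4+2N\epsilon_{k-1}\le\epsilon$. A completed call has at least $3N/4$ passed steps, each lasting at least $\epsilon^4/N$. This proves (a).

By induction and (10), the displacement within a step lies in $[0,1]a+E_{k-1}+4\epsilon^2\mathbb D$. During DRIFT it lies in $a+2\epsilon^2\mathbb D$. Combining these inclusions with (12) proves (b) and (c). $\diamond$

We record two consequences. First, (b) at level $n$ gives $|\eta|\le2+nR_1\le1/\epsilon_0$. So throughout an attempt,

$$|x|\le\rho\,\epsilon_n^{-K},\qquad |u|\le\hat d+\rho\,\epsilon_n^{-K}. \tag{13}$$

Second, every level-$k$ call starts with $|\eta_0|\le1/\epsilon_k$. This is clear for $k=n$. If it holds at level $k$, then (12) and (c) show that the inner calls start with $|\eta|\le R+3/\epsilon\le2R\le1/\epsilon_{k-1}$. Consequently, during a level-$k$ DRIFT,

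$$|\eta-a|\le3/\epsilon,\qquad |\eta|\le2R. \tag{14}$$

**Lemma 3:** There is a $j^*$ such that for all $j\ge j^*$, all $(A,B,w)\in\mathcal M$, all unit vectors $p$, and $k=1,\ldots,n$,

$$\|A\|,\|B\|\le j,\qquad |P_kp|^j\le j\big(|P_{k-1}A^Tp|+|B^Tp|\big). \tag{15}$$

**Proof of Lemma 3:** If the expression in parentheses vanishes, then $p$ is orthogonal to $AV_{k-1}+\operatorname{im}B$, which contains $V_k$. So $P_kp=0$. Apply the Łojasiewicz inequality on the product of $\mathcal M$ and the unit sphere. Since $|P_kp|\le1$, both the exponent and the constant can be increased to any large $j$. $\diamond$

Call a round *adequate* if $j\ge j^*$ and $\hat d\ge d^*$.

**Lemma 4:** No alarm occurs in an adequate round. If the search of $\mathrm{MOVE}_k(v)$ is blocked at $p$ in such a round, then, before the cut,

$$|\hat P_kp|\ge\epsilon^3\quad\text{and}\quad |\hat P_{k-1}A^Tp|+|B^Tp|\le\frac{\epsilon^{-5}}R\quad\text{for some }(A,B,w)\in\mathcal M. \tag{16}$$

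**Proof of Lemma 4:** Every triple in $\mathcal M$ has $w=Bu_w$ for some $|u_w|\le\hat d$. By (14), $|\dot\eta|\le2jR+2jL'\le4jL'$ during a hold. Thus $NN'|\Delta\eta|\le4j\epsilon^4L'<L'$, and there is no alarm.

*A failed step.* Suppose that the step with direction $p$ and action $a$ fails. Its DRIFT is then blocked at some $p'$, so each $u\in\mathcal U$ has produced an outcome with $p'^T\xi>\sigma_Z(p')+\epsilon^2$. The outcome is $\epsilon^4$ times the mean of $\dot\eta$ over the hold. By (2) and (14),

$$p'^T\xi\le\epsilon^4\max_{\mathcal M}p'^T\Big(Aa+\frac{Bu+w}{\rho}\Big)+3j\epsilon^3.$$

Changing $u$ by at most $\rho$ changes the maximum by at most $j$. Since $3j\epsilon^3+j\epsilon^4\le\epsilon^2/2$,

$$\min_{|u|\le U}\ \max_{\mathcal M}\ \epsilon^4p'^T\Big(Aa+\frac{Bu+w}{\rho}\Big)\ge\sigma_Z(p')+\frac{\epsilon^2}2.$$

By the minimax theorem, a single triple satisfies $\epsilon^4(Aa+(Bu+w)/\rho)\notin Z$ for all $|u|\le U$. Taking $u=\rho b-u_w$ gives $\epsilon^4(Aa+Bb)\notin Z$ for all $|b|\le R$. This vector has norm at most $2j\epsilon^4R\le R$, so it must violate the other constraint in (11):

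$$\epsilon^4p^T(Aa+Bb)>p^Tv+\epsilon/12\qquad\text{for all }|b|\le R. \tag{17}$$

*A blocked move.* If the search of $\mathrm{MOVE}_k(v)$ is blocked at $p$, then (17) holds for every $a$ in the $1$-net $\mathcal S$, with a triple depending on $a$. Since $\epsilon/12-j\epsilon^4\ge\epsilon^2$,

$$\min_{a\in\hat V_{k-1}\cap R\mathbb D,\ |b|\le R}\ \max_{\mathcal M}\ \epsilon^4p^T(Aa+Bb)\ge p^Tv+\epsilon^2.$$

Apply the minimax theorem again and evaluate the minimum over $(a,b)$. For some triple,

$$\epsilon^2+\epsilon^4R\big(|\hat P_{k-1}A^Tp|+|B^Tp|\big)\le-p^Tv\le\frac{|\hat P_kp|}{\epsilon}\le\frac1\epsilon.$$

Both inequalities in (16) follow. $\diamond$

**Lemma 5:** If $V_n=\mathbb R^n$, an adequate round can end only by the deadline rule $t\ge T_\ell$.

**Proof of Lemma 5:** By (16), each cut at level $k$ lowers $\dim\hat V_k$ by one. So the number $c_k$ of such cuts made so far in the round is at most $n$. Let

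$$\gamma_k=\|(I-\hat P_k)P_k\|=\|P_k(I-\hat P_k)\|,$$

which measures how far $V_k$ is from being contained in $\hat V_k$. Always $\gamma_0=0$. We show by induction over the cuts that

$$\gamma_k\le\epsilon_k^{4(n-c_k)+1}\le\epsilon_k,\qquad k=1,\ldots,n. \tag{18}$$

Initially all $\gamma_k$ vanish. Consider a cut at level $k$ with direction $p$, and take the triple from (16). Then $|P_{k-1}A^Tp|\le|\hat P_{k-1}A^Tp|+j\gamma_{k-1}$ and $\gamma_{k-1}\le1/R$. Hence (15) gives

$$|P_kp|^j\le\frac{j(\epsilon^{-5}+j)}R\le\frac{\epsilon^{-6}}R=\epsilon^{(4n+1)j},\qquad\text{so}\qquad |P_kp|\le\epsilon^{4n+1}. \tag{19}$$

Let $\zeta\in V_k$ with $|\zeta|\le1$, and put $\hat\zeta=\hat P_k\zeta$. The distance from $\hat\zeta$ to $\hat V_k\cap p^\perp$ equals $|p^T\hat\zeta|/|\hat P_kp|$, and $|p^T\hat\zeta|\le|P_kp|+\gamma_k$. So the new value of $\gamma_k$ is at most

$$\gamma_k+\epsilon^{-3}(\epsilon^{4n+1}+\gamma_k)\le3\epsilon^{4(n-c_k)-2}\le\epsilon^{4(n-c_k-1)+1}.$$

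This proves (18), and therefore (19) holds at every cut.

Since $|P_np|=1$, (19) excludes a cut at level $n$. The total number of cuts is then at most $n(n-1)<n^2$. Lemma 4 excludes alarms. $\diamond$

**Lemma 6:** Let $V_n=\mathbb R^n$ and $d^*<\infty$. Closed-loop solutions exist on $[0,T)$, and $u$ is piecewise constant. For all large $\ell$, epoch $\ell$ lasts at least $T2^{-\ell-1}$ and has $\hat d\le d^*+1/j_\ell$ throughout.

**Proof of Lemma 6:** A round has at most $n^2$ abandoned attempts, and each completed attempt lasts at least $\epsilon_n^4/2$. So every epoch consists of finitely many holds.

Let $t_\ell$ be the start of epoch $\ell$. An attempt lasts at most $\mu_\ell\le T2^{-\ell-2}$. Induction from $t_1=0$ therefore gives

$$T_\ell-t_\ell\ge T2^{-\ell-1},\qquad t_{\ell+1}\le T_\ell+T2^{-\ell-2}. \tag{20}$$

Once $j_\ell\ge\max(j^*,d^*)$, round $\lceil jd^*\rceil\le j^2$ is adequate if it is reached. By Lemma 5, the epoch ends by the deadline rule in that round or earlier. This gives the bound on $\hat d$ and $t_{\ell+1}\ge T_\ell$. The duration bound and $t_\ell\to T$ follow from (20). $\diamond$

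**Lemma 7:** Let $V_n=\mathbb R^n$ and $d^*<\infty$. Throughout epoch $\ell$, for all large $\ell$,

$$|x|\le2^{-\ell^2/2},\qquad |u|\le d^*+1/j_\ell+2^{-\ell^2/2}. \tag{21}$$

**Proof of Lemma 7:** Put $G=n^2K$. Since $(j^2+1)G=O((\log\ell)^{n+2})$, we may assume $(j^2+1)G\le\ell/4$.

Within a round, a completed attempt is followed by one with scale at most $\max(\epsilon_n\rho,\epsilon_n^\ell)$. By (13), an abandoned attempt is followed by one with scale at most $\epsilon_n^{-K}\rho$. Fewer than $n^2$ abandoned attempts precede any attempt of the round. Hence, if the round starts at $x_s$, an attempt preceded by $s$ completed attempts satisfies

$$\rho\,\epsilon_n^{-K}\le\epsilon_n^{-G}\max\big(\epsilon_n^s|x_s|,\ \epsilon_n^\ell\big). \tag{22}$$

Together with (13) and $\epsilon_n|x_s|\le1$, this has two consequences.

(i) A round with at least $\ell+2$ completed attempts ends with $|x|\le\epsilon_n^{\ell-G}\le\mu_\ell^{\ell-G}$.

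(ii) If $|x_s|\le\mu_\ell^\nu$ with $0\le\nu\le\ell$, then $\epsilon_n=\mu_\ell$, and $|x|\le\rho\epsilon_n^{-K}\le\mu_\ell^{\nu-G}$ throughout the round.

By Lemma 6, a late epoch contains at least $T2^{-\ell-1}/\mu_\ell\ge50\cdot2^\ell$ attempts. It has at most $j^2+1$ rounds and $(j^2+1)n^2$ abandoned attempts. So for large $\ell$, some round satisfies (i). Applying (ii) to the remaining rounds gives

$$|x(t_{\ell+1})|\le\mu_\ell^{3\ell/4}\le\mu_{\ell+1}^{(\ell+1)/2}$$

for large $\ell$.

Thus every late epoch starts with $|x|\le\mu_\ell^{\ell/2}$. Applying (ii) to all of its rounds gives $\rho\epsilon_n^{-K}\le\mu_\ell^{\ell/4}\le2^{-\ell^2/2}$ throughout the epoch. Now (21) follows from (13) and Lemma 6. $\diamond$

**Lemma 8:** If $V_n\ne\mathbb R^n$, there are a constant $\lambda\ge0$ and a seminorm $Y$ with kernel $V_n$, both depending only on $\mathcal M$, with the following property. For every $T$, every $x(0)\notin V_n$, and every causal controller, some piecewise constant $\theta$ with $w=0$ gives

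$$Y(x(t))\ge e^{-\lambda t}\,Y(x(0)),\qquad 0\le t<T. \tag{23}$$

**Proof of Lemma 8:** By induction, the subspaces (3) are nested, and they remain constant once two consecutive ones agree. So $V_{n+1}=V_n$. Taking orthogonal complements,

$$V_n^\perp=\sum_{\mathcal M}(AV_n+\operatorname{im}B)^\perp.$$

Choose a basis $p_1,\ldots,p_r$ of $V_n^\perp$ from the union of the summands. By A1, there are triples $\theta_i=(A_i,B_i,0)\in\mathcal M$ with

$$B_i^Tp_i=0,\qquad A_i^Tp_i\in V_n^\perp.$$

Let $Y(x)=\max_i|p_i^Tx|$. Each $A_i^Tp_i$ is a combination of the basis vectors, so $|p_i^TA_ix|\le(\lambda/2)Y(x)$ for some $\lambda$.

Select an index $i$ with $|p_i^Tx|=Y(x)$. Keep $\theta=\theta_i$ until the first time at which $Y(x)=2|p_i^Tx|$, and then select again. By causality, later selections do not change the earlier trajectory.

While $i$ is selected, the input does not enter $p_i^T\dot x$, and

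$$|p_i^T\dot x|\le(\lambda/2)Y(x)\le\lambda|p_i^Tx|.$$

At each switch, the selected quantity $|p_i^Tx|$ doubles. After $s$ switches, therefore,

$$Y(x(t))\ge2^se^{-\lambda t}Y(x(0)).$$

If the switches accumulated at $t^*<T$, we could extend $\theta$ by a constant and obtain a locally integrable input. Then $x$ would be bounded on $[0,t^*]$, contradicting the last inequality. So $\theta$ is piecewise constant, and (23) holds. $\diamond$

**Lemma 9:** Fix $T$ and $x(0)$. Suppose a causal controller gives $x(t)\to0$ as $t\to T$ for every piecewise constant $\theta$. Then $\limsup_{t\to T}|u(t)|\ge d^*$ for some such $\theta$. This includes the case $d^*=\infty$.

**Proof of Lemma 9:** We may assume $d^*>0$. Choose $0\le d_i<d^*$ with $d_i\to d^*$. For each $i$, some triple has $w_i\notin B_i(d_i\mathbb D)$. By separation, there is a vector $p_i$ with

$$\beta_i=p_i^Tw_i-d_i|B_i^Tp_i|>0.$$

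Suppose $\theta$ has been defined on $[0,s)$ and the current index is $i$, starting from $s=0$ and $i=1$. Choose a sign with $\pm p_i^Tx(s)\ge0$, and continue $\theta$ by the constant $(A_i,B_i,\pm w_i)$.

If $|u|\le d_i$ and $|p_i^TA_ix|\le\beta_i/2$ held almost everywhere on $[s,T)$, then $\pm p_i^T\dot x\ge\beta_i/2$. This would contradict $x\to0$. So there is $s'\in[(s+T)/2,T)$ such that, on $[s,s')$, either

(i) $|u|>d_i$ on a set of positive measure, or

(ii) $|p_i^TA_ix|>\beta_i/2$ at some time.

Keep $\theta$ up to $s'$, increase $i$ by one if (i) occurred, and repeat. This defines a piecewise constant $\theta$ on $[0,T)$, and causality preserves each recorded event.

If $i$ were eventually constant, (ii) would occur arbitrarily close to $T$ for that fixed $i$. This again contradicts $x\to0$. Hence (i) occurs for every $i$, on intervals tending to $T$. $\diamond$

**Theorem 1:** Under Assumptions A1 and A2, the following statements are equivalent.

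(a) For some $T>0$ and each $x(0)$, a causal controller for (5) gives $x(t)\to0$ as $t\to T$, with bounded input, for every piecewise constant $\theta$. The controller may know $\mathcal M$ and observe $\theta$.

(b) $V_n=\mathbb R^n$ and $d^*<\infty$.

(c) For every $T>0$, the controller $\mathcal C(n,m,T)$ meets the control objective for every plant of class $\mathcal M$ and every initial condition.

When these statements hold, the closed loop with $\mathcal C(n,m,T)$ has piecewise constant input and satisfies

$$\lim_{t\to T}\frac{|x(t)|}{(T-t)^k}=0\quad\text{for every }k\ge0,\qquad \limsup_{t\to T}|u(t)|\le d^*. \tag{24}$$

No controller as in (a) can guarantee the last inequality with a constant smaller than $d^*$.

**Proof of Theorem 1:** Lemmas 8 and 9 show that (a) implies (b).

Assume (b). By Lemma 6, solutions exist on $[0,T)$, and $u$ takes finitely many values before any given epoch. Lemma 7 then shows that $x$ and $u$ are bounded, so $z$ is bounded by A3. By (20), $T-t\ge T2^{-\ell-1}$ in epoch $\ell$. Hence (21) gives (24) and proves (c).

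On the plants (5), $\mathcal C(n,m,T)$ induces a causal controller, so (c) implies (a). The final assertion is Lemma 9. $\diamond$

**Corollary 1:** Let $m=1$, and assume A1 and A2. The statements of Theorem 1 hold if and only if, in one fixed basis, every triple of $\mathcal M$ defines a system

$$\dot x_i=\sum_{k\le i}a_{ik}x_k+h_ix_{i+1}\quad(i<n),\qquad \dot x_n=\sum_{k\le n}a_{nk}x_k+h_nu+w_n, \tag{25}$$

with all $h_i\ne0$.

**Proof of Corollary 1:** For one input, $\dim(AV_{k-1}+\operatorname{im}B)\le\dim V_{k-1}+1$. So $V_n=\mathbb R^n$ forces $\dim V_k=k$ and

$$AV_{k-1}+\operatorname{im}B=V_k$$

for every triple and every $k\le n$. Choose a basis with $V_k=\operatorname{span}(e_{n-k+1},\ldots,e_n)$. These equalities then say exactly that $(A,B)$ has the form (25) with nonzero $h_i$. Finiteness of $d^*$ puts $w$ in $\operatorname{span}(e_n)$.

Conversely, (25) gives these subspaces. By compactness, $|h_n|$ is bounded away from zero, so $d^*<\infty$. $\diamond$

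The uncertainty bounds in [3] grow with $x_1$. Such growth can be allowed, without being known, if the controller is given a chain of subspaces.

**Theorem 2:** Let $\{0\}=W_0\subseteq W_1\subseteq\cdots\subseteq W_n=\mathbb R^n$ be known subspaces, and let $y$ be the orthogonal projection of $x$ onto $W_{n-1}^\perp$. Let (1) satisfy A3. Suppose that for each $r>0$ there is an unknown set $\mathcal M_r$ such that:

- $\mathcal M_r$ satisfies A1 and A2 and has $d^*<\infty$;
- $W_k\subseteq AW_{k-1}+\operatorname{im}B$ for all of its triples and $k=1,\ldots,n$;
- (2) holds with $\mathcal M_r$ whenever $|y|\le r$.

Modify $\mathcal C(n,m,T)$ so that each round starts with $\hat V_k=W_k$ and any cut ends the round. Then the control objective is met from every initial condition, and $|y(t)|\le|y(0)|+1$ on $[0,T)$.

**Proof of Theorem 2:** Lemma 2 does not use (2), and now $E_n\subset W_{n-1}$. All attempts of a round except possibly the last are completed. So $\rho$ does not increase within the round, and $\epsilon_n\rho\le\mu_\ell$ by (7).

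By Lemma 2(b) with $v=-\eta_0$, $|y|$ exceeds its value at the start of an attempt by at most $2\mu_\ell$. A completed attempt ends with $|y|\le\mu_\ell$. Hence $|y|$ exceeds its value at the start of a round by at most $3\mu_\ell$. Since $j_\ell\le\ell$,

$$|y(t)|\le|y(0)|+3\sum_{\ell\ge1}(\ell^2+1)\mu_\ell\le|y(0)|+1.$$

The whole trajectory therefore satisfies (2) with $\mathcal M_r$, where $r=|y(0)|+1$. Lemma 3 holds with $W_k$ in place of $V_k$, since its proof uses only the assumed inclusions. Lemma 4 is unchanged.

In an adequate round, $\hat P_k=P_k$ for all $k$. A cut would give $\epsilon^3\le|P_kp|\le\epsilon^{4n+1}$ by (16) and (19), which is impossible. So the conclusion of Lemma 5 holds. Lemmas 6 and 7 and the proof of Theorem 1(c) now apply without change. $\diamond$

**Corollary 2:** One controller depending only on $(n,T)$ meets the control objective for all systems

$$\dot x_i=\phi_i+h_ix_{i+1}\quad(i<n),\qquad \dot x_n=\phi_n+h_nu,\qquad \dot z=q$$

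that satisfy A3 and the following bounds. For some unknown constant signs $s_i\in\{-1,1\}$ and some unknown continuous function $\Gamma\ge1$, the functions $\phi_i,h_i$ of $(z,x,u,t)$ obey

$$\frac1{\Gamma(x_1)}\le s_ih_i\le\Gamma(x_1),\qquad |\phi_i|\le\Gamma(x_1)\sum_{k\le i}|x_k|\ \ (i<n),\qquad |\phi_n|\le\Gamma(x_1)\Big(1+\sum_{k\le n}|x_k|\Big).$$

**Proof of Corollary 2:** Take $W_k=\operatorname{span}(e_{n-k+1},\ldots,e_n)$, so that $|y|=|x_1|$. Let $\Gamma_r=\max_{|x_1|\le r}\Gamma(x_1)$. Apply Theorem 2 with $\mathcal M_r$ the box of systems (25) given by $|a_{ik}|,|w_n|\le\Gamma_r$ and $1/\Gamma_r\le s_ih_i\le\Gamma_r$. $\diamond$

**Remark 2:** Corollary 2 covers the example of [3] without knowledge of its gains, signs, or growth functions. It does not contain the whole class of [3], which allows input gains without an upper bound and known coefficients that grow with other states.

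The two designs also treat the unknown disturbance size differently. In [3], the switching amplitude includes the forced term $\Gamma(x_1)\gamma_2(t)/\gamma_1(t)$, which diverges as $t\to T$ when $\Gamma(0)>0$. Here $\hat d$ is reset in each epoch and raised only after an observed failure. This is what yields the optimal bound in (24). $\diamond$

**Remark 3:** The controller shows what information suffices and is not proposed for direct implementation. It uses exact measurements, its transient peaks can be very large, and its switching rate and memory grow without bound as $t\to T$. No claim is made about measurement noise or about times after $T$. The negative results concern arbitrarily fast variation of the coefficients, not unknown constant parameters. $\diamond$

## V. Illustrative Examples

### A. A Feedforward Term and an Auxiliary Input

Consider

$$\dot x_1=x_2+\theta_ax_3,\qquad \dot x_2=x_3+\theta_bu_2,\qquad \dot x_3=hu_1+\phi,\qquad \dot z=-z+x_3^2+u_1.$$

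Here $\theta_a,\theta_b,h,\phi$ are uncertain functions of $(z,x,u,t)$ with the regularity in A3. The gain $h$ has a fixed unknown sign, $0<\underline h\le|h|\le\overline h$, and $|\phi|\le\phi_0$. Every frozen pair $(A,B)$ is controllable from $u_1$ alone. In both cases below, $V_1=\operatorname{span}(e_3)$ and

$$V_2=\bigcap\operatorname{span}(e_3,\ e_2+\theta_ae_1,\ \theta_be_2).$$

- Suppose $|\theta_a|\le c$ and $0\le\theta_b\le1$ independently, with $c>0$. Then $V_2=V_1$. By Lemma 8, no causal controller regulates the whole class in finite time, however small $c$ is and even with unbounded input.
- Suppose $\theta_a^2\le\theta_b\le1$. Then $V_2=\operatorname{span}(e_2,e_3)$, $V_3=\mathbb R^3$, and $d^*=\phi_0/\underline h$. So $\mathcal C(3,2,T)$ regulates the system with $\limsup_{t\to T}|u|\le\phi_0/\underline h$.

In the second case, the rank of $B$ varies and $AV_1\not\subset V_2$ when $\theta_a\ne0$. Thus, for several inputs, the chain (3) need not be a strict-feedback chain.

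### B. Assumption A2 Cannot Be Omitted

Consider

$$\dot x_1=x_2+\theta_au_1,\qquad \dot x_2=u_1+\theta_bu_2,\qquad |\theta_a|\le\tfrac12,\quad e^{-1/|\theta_a|}\le\theta_b\le1,$$

where the lower bound is $0$ at $\theta_a=0$. This set satisfies A1. It has $V_1=\operatorname{span}(e_2)$, $V_2=\mathbb R^2$, and $d^*=0$. Nevertheless, statement (a) of Theorem 1 fails.

Start at $x(0)=e_1$. In stage $i=3,4,\ldots$, use the switching rule of Lemma 8 with

$$(\theta_a,\theta_b)=(\pm1/i,\ e^{-i}),\qquad p=(1,\mp1/i)^T,\qquad Y_i=|x_1|+|x_2|/i.$$

End the stage when $Y_i=2^{-i}$. Since $Y_i\ge\frac{i-1}{i}Y_{i-1}$, each stage begins with $Y_i\ge\frac32\,2^{-i}$. During the stage, $|p^Tx|\ge Y_i/2\ge2^{-i-1}$ and

$$|p^T\dot x|\le|x_2|+e^{-i}|u|\le\big(2i+2(2/e)^i|u|\big)\,|p^Tx|.$$

As in Lemma 8, switches cannot accumulate within a stage while $u$ is integrable. A finished stage of duration $\tau_i$ satisfies

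$$\ln\tfrac32\le2i\,\tau_i+2(2/e)^i\int_{\text{stage }i}|u|\,dt.$$

On a bounded interval where $u$ is integrable, this gives $\tau_i\ge\ln(3/2)/(4i)$ for large $i$. Since $\sum1/i$ diverges, only finitely many stages finish on such an interval. In particular, $\theta$ is piecewise constant. If $u$ is bounded on $[0,T)$, some stage never ends, and so $x(t)\not\to0$.

## VI. Conclusion

For compact convex semialgebraic coefficient sets that are symmetric in the disturbance, prescribed-time regulation with bounded input is possible exactly when $V_n=\mathbb R^n$ and $d^*<\infty$. With exact measurement of $x$, knowledge of the set or of the current coefficients improves neither solvability nor the worst-case terminal input amplitude. For one input, the solvable classes are exactly the strict-feedback ones with matched disturbance. Sharp bounds on transient peaks and switching rates, and a corresponding characterization under output feedback, are not addressed here.

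## References

[1] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[2] P. Krishnamurthy, F. Khorrami, and M. Krstić, "A dynamic high-gain design for prescribed-time regulation of nonlinear systems," *Automatica*, vol. 115, 2020.

[3] P. Krishnamurthy and F. Khorrami, "Prescribed-time regulation of nonlinear uncertain systems with unknown input gain and appended dynamics," arXiv:2108.03736, 2021.

[4] Y. Song, H. Ye, and F. L. Lewis, "Prescribed-time control and its latest developments," *IEEE Trans. Syst., Man, Cybern.: Syst.*, vol. 53, 2023.

[5] H. Ye and Y. Song, "Robust adaptive prescribed-time control for parameter-varying nonlinear systems," arXiv:2210.12706, 2022.

[6] C. Hua, H. Li, K. Li, and P. Ning, "Adaptive prescribed-time stabilization of uncertain nonlinear systems with unknown control directions," *IEEE Trans. Autom. Control*, vol. 69, 2024.

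[7] L. Lanza, "Exact output tracking in prescribed finite time via funnel control," *Automatica*, 2024.

[8] M. Labbadi, A. Polyakov, and D. Efimov, "Accelerated stabilization of switched linear MIMO systems using generalized homogeneity," arXiv:2602.08903, 2026.

[9] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 2023.

[10] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[11] F. Picchiotti, T. Alves Lima, and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.

[12] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Autom. Control*, vol. 35, 1990.

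[13] I. R. Petersen, "Notions of stabilizability and controllability for a class of uncertain linear systems," *Int. J. Control*, vol. 46, 1987.

[14] G. Reissig, C. Hartung, and F. Svaricek, "Strong structural controllability and observability of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[15] G. Basile and G. Marro, "On the robust controlled invariant," *Syst. Control Lett.*, vol. 9, 1987.

[16] F. Blanchini, "The gain scheduling and the robust state feedback stabilization problems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[17] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] J. C. Willems, "Almost invariant subspaces: An approach to high gain feedback design, Part I," *IEEE Trans. Autom. Control*, vol. 26, 1981.

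[21] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[22] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.
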